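# One Step at a Random Time: A Short Analysis of Consensus in Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD replaces exact averaging by gossip, so its analysis must account for disagreement between workers. Kong et al. (2021) base their account on a non-convex convergence theorem, due to Koloskova et al. (2020), and on a critical consensus distance below which the centralized rate is recovered.

We prove both statements at full strength by examining a single iteration, chosen uniformly at random. On average, this iteration barely lowers the objective and does not lower the squared consensus distance at all. Each observation gives one scalar inequality, and the rates follow by substitution. The proof is self-contained and has explicit constants. It needs no consensus recursion, weighted Young inequality, potential function or stepsize-tuning lemma.

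## 1 Introduction

Training on many machines is often limited by the cost of keeping their models identical. In decentralized SGD (D-SGD), each worker averages only with its neighbors. This saves communication, but the workers then evaluate their gradients at different points.

Kong et al. (2021) measure this effect by the *consensus distance*. Their only theorem, Theorem 3.1, is quoted from Koloskova et al. (2020) and gives the iteration complexity of D-SGD on a given network. Their own central result, Proposition 3.2, removes the network from the rate when the consensus distance is small enough. Most of the work behind the theorem, and behind the sufficient conditions for the proposition, lies in deriving and solving a recursion for this distance.

**Table 1: Steps of the recursion-based analysis and their replacements.**

| Task | Recursion-based analysis | This paper |
|---|---|---|
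| Estimate the disagreement | Young's inequality with a tuned weight | triangle inequality |
| Pass from one step to $T$ steps | solve or sum a linear recursion | time is part of the norm |
| Choose the stepsize | optimize for given $T$, then invert | substitute one explicit value |
| Reach the critical distance | assume slowly varying gradients | no such assumption |

Here we average over time *before* making any estimate. This gives (i) a short proof of the convergence theorem, (ii) the critical-distance result under a hypothesis needed only on average, and (iii) conditions that ensure this hypothesis with no assumption on how the gradients vary over time.

## 2 Related Work

### 2.1 Convergence Proofs for Decentralized Learning

Lian et al. (2017) analyze non-convex D-SGD by treating the mean iterate as SGD with a biased gradient. Our descent calculation is theirs, and it appears for general biased gradients in Ajalloeian and Stich (2020, Lemma 2). The latter also choose the stepsize directly from the target accuracy. The observation that a gradient common to all workers creates no disagreement is used by Yu et al. (2019, Lemma 2).

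The closest proofs are those of Koloskova et al. (2020) and Kong et al. (2021, Appendix C), which pair a descent lemma with a consensus recursion. Later refinements keep this structure (Alghunaim and Yuan, 2022; Le Bars et al., 2023; Takezawa et al., 2026). The last of these improves the noise term for a fixed symmetric mixing matrix. Our aim is a shorter argument for the original rate.

### 2.2 Averaging over Time

Ghadimi and Lan (2013) use a random iterate as the output of non-convex SGD. We use the same device to bound the consensus distance. The underlying principle, that a time average is almost stationary, goes back to Krylov and Bogolyubov.

Bounding a norm of the whole trajectory in terms of itself is the small-gain method, applied to gradient tracking by Nedić et al. (2017). For strongly convex objectives, Larsson and Michelusi (2025) work with contractions and fixed points, and Versini et al. (2026) take a Markov chain view. We need neither a fixed point nor a stationary law.

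## 3 Theoretical Results

This section states the results. Appendix A contains the entire proof of Theorem 3.1 and Proposition 3.2, and Appendix B proves the by-products.

### 3.1 Notation and Setting

The objective is $f=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^d$, with finite infimum $f^\star$. Worker $i$ holds column $x_i^{(t)}$ of $X^{(t)}\in\mathbb R^{d\times n}$. All workers start at $x_0$, and $\Delta:=f(x_0)-f^\star$. With stepsize $\gamma>0$, the update is

$$X^{(t+1)}=\big(X^{(t)}-\gamma H^{(t)}-\gamma N^{(t)}\big)W^{(t)}.\tag{D-SGD}$$

Here $H^{(t)}$ has columns $\nabla f_i(x_i^{(t)})$, and $N^{(t)}$ is the sampling noise.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\bar Y\in\mathbb R^d$ for the mean of the columns of $Y$. In a matrix expression, a vector stands for $n$ copies of itself.

**Assumption 1 (Mixing).** Each $W^{(t)}$ is doubly stochastic and independent of the past and of $N^{(t)}$. For some $p\in(0,1]$ and every fixed $Y$,
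$$\mathbb E|YW^{(t)}-\bar Y|^2\le(1-p)|Y-\bar Y|^2.$$

**Assumption 2 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz, with $L>0$.

**Assumption 3 (Noise).** Given the past, the columns of $N^{(t)}$ are independent and centered, and $\frac1n\mathbb E|N^{(t)}|^2\le\sigma^2$.

**Assumption 4 (Diversity).** For every $x$, we have $\frac1n\sum_i|\nabla f_i(x)-\nabla f(x)|^2\le\zeta^2$.

This is the setting of Kong et al., with the usual conventions of a common start and independent sampling made explicit. Their diversity bound allows a different point for each worker and therefore implies ours.

Set $\beta:=\sqrt{1-p}$. The squared consensus distance is $\Xi_t^2:=\frac1n|X^{(t)}-\bar X^{(t)}|^2$. We summarize a run of $T\ge1$ steps by two nonnegative numbers $G$ and $\Xi$:

$$G^2:=\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla f(\bar X^{(t)})|^2,\qquad \Xi^2:=\frac1T\sum_{t=0}^{T-1}\mathbb E\,\Xi_t^2.$$

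### 3.2 Decentralized and Centralized Rates

The next two statements are numbered as in Kong et al.

**Theorem 3.1 (Rate of D-SGD; Koloskova et al., 2020).** *Let Assumptions 1–4 hold. For $\varepsilon>0$, put*
$$K:=\frac{4\sigma^2}{n\varepsilon}+\frac{\beta\,(16\zeta+4\sqrt p\,\sigma)}{p\sqrt\varepsilon}+\frac8p,\qquad \gamma:=\frac1{KL}\le\frac p{8L}.$$
*Then $G^2\le\varepsilon$ whenever*
$$T\ge\frac{4KL\Delta}{\varepsilon}=\mathcal O\!\left(\frac{\sigma^2}{n\varepsilon^2}+\frac{\beta(\sqrt p\,\sigma+\zeta)}{p\,\varepsilon^{3/2}}+\frac1{p\varepsilon}\right)L\Delta.$$

Bounding $\beta$ by $1$ gives the statement in Kong et al. The extra factor $\beta$ was already noted by Koloskova et al. (2020, Appendix A.4).

**Proposition 3.2 (Critical consensus distance; Kong et al., 2021).** *Let Assumptions 2 and 3 hold, let every $W^{(t)}$ be doubly stochastic, and let $\gamma\le1/L$. Suppose that*
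$$\Xi_t^2\le\frac{\gamma\sigma^2}{Ln}+\frac{|\nabla f(\bar X^{(t)})|^2}{8L^2}\quad\text{for all }t,$$
*or only that this holds on average:*
$$\Xi^2\le\frac{\gamma\sigma^2}{Ln}+\frac{G^2}{8L^2}.\tag{1}$$
*Then*
$$G^2\le\frac{16}7\left(\frac{\Delta}{\gamma T}+\frac{\gamma L\sigma^2}n\right).$$
*In particular, if $\frac1{\gamma L}=1+\frac{6\sigma^2}{n\varepsilon}$, then $G^2\le\varepsilon$ for all $T\ge\big(\frac{24\sigma^2}{n\varepsilon^2}+\frac4\varepsilon\big)L\Delta$.*

This is the rate of centralized mini-batch SGD. Here the mixing matrix may depend on the current samples, as it does when workers gossip until a target distance is met.

Both results come from the following pair of bounds.

**Lemma 3.3 (One random step).**

*(a) Under Assumptions 2 and 3, with doubly stochastic mixing and $\gamma L\le1$,*
$$G^2\le\frac{2\Delta}{\gamma T}+\frac{\gamma L\sigma^2}n+L^2\Xi^2.$$

*(b) Under Assumptions 1–4, with $\beta\gamma L\le p/8$,*
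$$\Xi\le\beta\gamma\left(\frac{8\zeta}p+\frac{2\sigma}{\sqrt p}\right).$$

### 3.3 Reaching the Critical Distance

For identically distributed data, Kong et al. propose two controls: a smaller stepsize and more gossip. Their derivation assumes that the local gradient norms do not decay too quickly. Condition (1) can be met without that assumption.

**Proposition 3.4 (Consensus control).** *Let Assumptions 1–4 hold with $\zeta=0$, and let $\gamma\le1/L$. Then (1) holds if*
$$\gamma\le\frac p{8nL}\qquad\text{or}\qquad 1-p\le\frac1{100(1+\gamma Ln)}.$$

## 4 Inspecting the Argument

**Averaging first removes the recursion.** At a fixed time, the natural bound on $\mathbb E\,\Xi_{t+1}^2$ contains the square of a sum of norms. The usual proof makes this linear in $\mathbb E\,\Xi_t^2$ by Young's inequality with a weight of order $p$, and then unrolls it. A familiar shortcut sums the recursion, or adds a weighted copy of it to the descent inequality, but it still requires the linearization. With time inside the norm, the same number $\Xi$ appears on both sides. All that remains is to check that $(\beta+p/4)^2+p/4<1$.

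**The descent step is classical.** Proposition 3.2 contains the centralized rate as the case $\Xi=0$, and its proof below is the centralized proof with one extra term. We claim no new idea for that calculation. The simplification lies in Lemma 3.3(b), and hence in Theorem 3.1 and Proposition 3.4.

**Uniformly bounded diversity is not essential.** Appendix B.2 extends Theorem 3.1 to the growth condition of Koloskova et al. in a few lines. Their other extensions (periodic mixing, state-dependent noise bounds and convex rates) are not part of the statement in Kong et al., and we do not treat them.

## 5 Conclusion

The rate of D-SGD and the critical consensus distance both concern a time-averaged gradient norm. Proving them requires only the time-averaged consensus distance, and one step at a random time suffices to bound it.

## Appendix A: Proofs of the Main Results

### A.1 Proof of Lemma 3.3, one random step

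Draw $R$ uniformly from $\{0,\dots,T-1\}$, independently of the run. Let $X,H,N,W$ be the matrices at time $R$, and put $X_+:=X^{(R+1)}$ and $g:=\nabla f(\bar X)$.

For random matrices, use the norm $\|Y\|^2:=\frac1n\mathbb E|Y|^2$ and its inner product. For a random vector $v$, viewed as $n$ equal columns, this gives $\|v\|^2=\mathbb E|v|^2$. Thus
$$G=\|g\|,\qquad \Xi=\|X-\bar X\|.$$
The map $Y\mapsto\bar Y$ is the orthogonal projection onto matrices with equal columns. All expectations below are finite, since the gradients are Lipschitz, the noise has finite variance and the mixing matrices are bounded. We record three facts.

**Time.** The expected change of a quantity in step $R$ is $1/T$ times its expected change over the whole run. Since $f\ge f^\star$ and $\Xi_T^2\ge0=\Xi_0^2$,
$$\mathbb E\big[f(\bar X)-f(\bar X_+)\big]\le\frac\Delta T,\qquad \Xi^2\le\|X_+-\bar X_+\|^2.\tag{2}$$

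**Noise.** Condition on $R$ and on the history before that step. By Assumption 3, $N$ and $\bar N$ are orthogonal to every square-integrable function of $X$, and
$$\|N\|^2\le\sigma^2,\qquad\|\bar N\|^2\le\sigma^2/n.\tag{3}$$

**Gradients.** The matrix $H'$ with columns $\nabla f_i(\bar X)$ has column mean $g$ and satisfies $\|H-H'\|\le L\Xi$. Under Assumption 4, also $\|H'-g\|\le\zeta$. Projection and the triangle inequality give, respectively,
$$\|\bar H-g\|\le L\Xi,\qquad\|H-g\|\le L\Xi+\zeta.\tag{4}$$

*Proof of (a).* Mixing preserves the column mean, so $\bar X_+=\bar X-\gamma(\bar H+\bar N)$. By (2), the $L$-smoothness of $f$, and (3),
$$\frac\Delta T\ge\gamma\langle g,\bar H\rangle-\frac{L\gamma^2}2\Big(\|\bar H\|^2+\frac{\sigma^2}n\Big).$$
Multiply by $2/\gamma$, then use $\gamma L\le1$ and the first bound in (4):
$$\frac{2\Delta}{\gamma T}+\frac{\gamma L\sigma^2}n\ge2\langle g,\bar H\rangle-\|\bar H\|^2=G^2-\|\bar H-g\|^2\ge G^2-L^2\Xi^2.\qquad\square$$

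*Proof of (b).* The matrix $X-\gamma H-\gamma N$ is at least as close to its own column mean as to the vector $\bar X-\gamma g$. So (2) and Assumption 1, followed by (3) and (4), give
$$\Xi^2\le\beta^2\big\|(X-\bar X)-\gamma(H-g)-\gamma N\big\|^2\le\beta^2(\Xi+\gamma L\Xi+\gamma\zeta)^2+\beta^2\gamma^2\sigma^2.$$
If (b) failed, we would have $\Xi>0$, $\beta\gamma\zeta\le p\Xi/8$ and $\beta^2\gamma^2\sigma^2\le p\Xi^2/4$. Since $\beta\gamma L\le p/8$, dividing by $\Xi^2$ would yield
$$1\le\Big(\beta+\frac p4\Big)^2+\frac p4\le1-p+\frac p2+\frac p{16}+\frac p4<1,$$
a contradiction. $\square$

### A.2 Proof of Theorem 3.1, rate of D-SGD

Since $\gamma L=1/K\le p/8$, both parts of Lemma 3.3 apply. Part (b) and the second term of $K$ give $L\Xi\le\sqrt\varepsilon/2$. The first term of $K$ gives $\gamma L\sigma^2/n\le\varepsilon/4$, and the bound on $T$ gives $2\Delta/(\gamma T)\le\varepsilon/2$. By part (a),
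$$G^2\le\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon4=\varepsilon.\qquad\square$$

### A.3 Proof of Proposition 3.2, critical consensus distance

Substituting (1) into Lemma 3.3(a) gives
$$\frac78G^2\le\frac{2\Delta}{\gamma T}+\frac{2\gamma L\sigma^2}n.$$
For the stated $\gamma$ and $T$, the right side is at most $\frac\varepsilon2+\frac\varepsilon3<\frac78\varepsilon$. $\square$

## Appendix B: By-products

### B.1 Proof of Proposition 3.4, consensus control

Either condition implies $\beta\gamma L\le p/8$ and $\beta^2\gamma Ln\le p/4$. For the first, use $\beta\le1$. For the second, use $\gamma L\le1$, $\beta\le\frac1{10}$, $p\ge\frac{99}{100}$ and $\beta^2\gamma Ln\le\frac1{100}$. Lemma 3.3(b) with $\zeta=0$ now gives
$$\Xi^2\le\frac{4\beta^2\gamma^2\sigma^2}p\le\frac{\gamma\sigma^2}{Ln}.\qquad\square$$

### B.2 Diversity that grows with the gradient

Replace Assumption 4 by the condition
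$$\frac1n\sum_i|\nabla f_i(x)|^2\le\hat\zeta^2+P|\nabla f(x)|^2\quad\text{for all }x,$$
where $\hat\zeta,P\ge0$. Then Theorem 3.1 holds with $\zeta:=\hat\zeta+\sqrt{P\varepsilon}$.

*Proof.* Assumption 4 was used only to bound $\|H'-g\|$. Now $\|H'-g\|\le\|H'\|\le\hat\zeta+\sqrt P\,G$, so Lemma 3.3(b) holds with this number in place of $\zeta$.

Suppose that $s:=G/\sqrt\varepsilon>1$. Then $\hat\zeta+\sqrt P\,G\le s\zeta$ and $\sigma\le s\sigma$, so the choice of $K$ gives $L\Xi\le s\sqrt\varepsilon/2=G/2$. Lemma 3.3(a) yields $G^2\le\frac34\varepsilon+\frac14G^2$, which contradicts $s>1$. $\square$
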